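\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[textwidth=6.1in,textheight=9in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\usepackage{parskip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Sharp uniqueness criterion and optimal stability for identifying a dynamic
source with infinitely many switching times from one boundary measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-domain fluorescence diffuse optical tomography, one boundary measurement
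determines a source made of finitely many stationary frames. Such sources are dense,
and yet a general dynamic source is not determined. We find where uniqueness is lost
between these two cases. Consider the sources that can be approximated within
$O(\ep_K)$ by $K$ frames on arbitrary, unknown time meshes. They are determined by
the flux on an open piece of the boundary if and only if
$\sum_K K^{-3/2}\sqrt{\log(1/\ep_K)}=\infty$. The criterion is the same for every
dimension, smooth medium, observation patch and final time, and it allows the
switching times to be dense. The reciprocal of the same series, with $\ep_K$ cut off
at the noise level, is the exact modulus of continuity up to constants independent of
$(\ep_K)$. For exponential rates this modulus is doubly logarithmic. As a consequence
we obtain an optimal generalization error estimate for the emission field.
\end{abstract}

\section{Introduction.}
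\subsection{Background and mathematical model.}
In fluorescence diffuse optical tomography (FDOT), light injected through the surface
of a tissue excites a dye, and the light which the dye emits is recorded on the
surface. Let $\Omega\subset\mathbb R^d$ be a bounded connected domain with smooth
boundary, let $0<T<\infty$, and put $Q=\Omega\times(0,T)$. With the speed of light
scaled to one, the emission density $u_m=u[S]$ solves
\begin{equation}\label{pde}
\begin{cases}
(\partial_t+\A)u=S, &(x,t)\in Q,\\
u=0, &(x,t)\in\Omega\times\{0\},\\
\B u=0, &(x,t)\in\partial\Omega\times(0,T),
\end{cases}
\end{equation}
where
\[
\A\psi=-\nabla\cdot(\kappa\nabla\psi)+\mu_a\psi,\qquad
\B\psi=\partial_{\mathbf n}\psi+\beta\psi .
\]
We assume that $\kappa,\mu_a\in C^\infty(\overline\Omega)$, $\kappa>0$, $\mu_a\ge0$,
and that $\beta>0$ is constant. The source is $S=\mu_fu_e$, where $\mu_f(x,t)$ is the
absorption of the dye and $u_e$ is the known excitation density. The measurement is
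\begin{equation}\label{data}
\D S:=\partial_{\mathbf n}u[S]\big|_{\Gamma\times(0,T)},
\end{equation}
with $\Gamma\subset\partial\Omega$ open and nonempty.

Sun, Zhang and Zhang \cite{SZZ} study the semi-discrete sources
\begin{equation}\label{semi}
S=\sum_{k=1}^Kp_k(x)\chi_{[t_{k-1},t_k)}(t),\qquad p_k\in L^2(\Omega),\quad
0\le t_0<\dots<t_K=T.
\end{equation}
We call the intervals $[t_{k-1},t_k)$ frames. Their uniqueness theorem holds for every
$K$. It cannot survive an unrestricted passage to the limit $K\to\infty$, because
$\D(\partial_t+\A)w=0$ for all $w\in C_c^\infty(Q)$.

Let $\Sigma_K$ be the set of all sources \eqref{semi} with at most $K$ frames, the
mesh being free, and let
\[
E_K(S):=\inf_{G\in\Sigma_K}\|S-G\|_{L^2(Q)}.
\]
Every $S\in L^2(Q)$ satisfies $E_K(S)\to0$. Our question is:
\begin{equation}\label{IP}
\text{how fast must $E_K(S)$ decay for the measurement \eqref{data} to determine $S$?}
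\end{equation}
A \emph{rate} is any nonincreasing sequence $\ep=(\ep_K)_{K\ge1}$ in $[0,1]$. We set
\[
\M_\ep:=\{S:\ \|S\|_{L^2(Q)}\le1,\ E_K(S)\le\ep_K\text{ for all }K\ge1\}
\]
and, for a noise level $\delta\in[0,1]$,
\begin{equation}\label{Lambda}
\Lambda_\ep(\delta):=\sum_{K=1}^\infty\frac1{K^{3/2}}
\sqrt{\log\frac{e}{\max\{\ep_K,\delta\}}}\ \in[1,\infty].
\end{equation}
We prove that uniqueness holds in $\M_\ep$ exactly when $\Lambda_\ep(0)=\infty$, and
that the worst error at noise level $\delta$ is comparable to $1/\Lambda_\ep(\delta)$.
Throughout, $1/\infty=0$.

\subsection{Literature and outline.}
Rundell and Zhang \cite{RZ} recovered a source $p(x)q(t)$ in the disc, with $q$ a step
function, from the flux at two points. Lin, Zhang and Zhang \cite{LZZ} treated
semi-discrete sources in general domains with $T=\infty$. Their mesh may be unknown and
infinite, but its gaps are bounded below. The FDOT model with $T=\infty$ is considered
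in \cite{SZ}. The paper \cite{SZZ} gives uniqueness for $T<\infty$ and a given finite
mesh, under summability assumptions on the $p_k$. Recently Bianchi et al.\ \cite{BDZ}
obtained uniqueness and a convergent sequential method in the disc, for a given finite
mesh and finitely many sensors. In all these works the source switches finitely often
in a bounded time interval, so the frames can be recovered one after another. A source
in $\M_\ep$ need not be stationary on any interval. We know of no earlier result on
\eqref{IP}.

The stability theorem of \cite{SZZ} is stated in a weighted norm
$\|\cdot\|_{\mathcal L}$ defined by duality. By Green's formula this norm is equivalent
to $\|\D S\|_{L^2(\Gamma\times(0,T))}$. The remark closing Section 4 of that paper
leaves open an error estimate for $u_m$. Our results determine how well
$\|\cdot\|_{\mathcal L}$ controls $u_m$, and so supply such an estimate.

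The idea of defining a uniqueness class by a rate of approximation comes from function
theory, where it is due to Bernstein and Beurling; see \cite[Chapter VII]{Koosis}. The
nearest analogue of our criterion is Sibilev's uniqueness theorem for series of simple
fractions with free poles \cite{Sibilev}. From this theory we take the use of the
logarithmic integral. We also use the observability of the heat equation
\cite{BM,LR,Miller} and the exponential weights of Gaffney and Davies \cite{Davies}. The
new step is to combine all the meshes. At most times $t$, the $2^j$-frame approximation
makes a boundary resolvent of $\partial_tu(t)$ small on one frequency band. Each band
then contributes one dyadic block of \eqref{Lambda} to the logarithmic integral. In the
converse direction, the same block is the distance by which the support of an invisible
source must grow at the $j$-th refinement of its mesh.

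Section \ref{sec_pre} contains the auxiliary estimates. The uniqueness criterion and
the two-sided stability estimate are Theorems \ref{thm_unique} and \ref{thm_stable} in
Section \ref{sec_main}. The error estimate for $u_m$ is Theorem \ref{thm_error} in
Section \ref{sec_error}. Explicit rates are worked out in Section \ref{sec_ex}.

\section{Preliminaries.}\label{sec_pre}
We write $\|\cdot\|_X$ for the norm of $L^2(X)$, $\gamma$ for the trace on $\Gamma$,
and $H=\chi_{[0,\infty)}$. The constants $C,c,C_0,\dots$ may depend on
$\Omega,\Gamma,T,\kappa,\mu_a,\beta$. They never depend on $\ep$, on $\delta$ or on a
mesh.

\subsection{The operator $\A$ and its boundary resolvent.}
With the domain $\{\psi\in H^2(\Omega):\B\psi=0\}$, the operator $\A$ is self-adjoint
and positive definite, and $\|\A^{1/2}\psi\|_\Omega$ is equivalent to the norm of
$H^1(\Omega)$. For $S\in L^2(Q)$, the solution $u=u[S]$ belongs to
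$H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$. Squaring the equation and using the
Robin condition, we get
\begin{equation}\label{energy}
\|\partial_tu\|_Q\le\|S\|_Q,\qquad \sup_t\|\A^{1/2}u(t)\|_\Omega\le\|S\|_Q,\qquad
\D S=-\beta\gamma u .
\end{equation}
In particular $\D$ is bounded from $L^2(Q)$ to $L^2(\Gamma\times(0,T))$.

\begin{lemma}\label{lem_res}
The operator $\R(z):=\gamma(\A-z^2)^{-1}:L^2(\Omega)\to L^2(\Gamma)$ is holomorphic for
$\operatorname{Im}z>0$, and $\|\R(z)\|\le C$ for $\operatorname{Im}z\ge1$. For
$\sigma>0$ and $y\ge1$,
\begin{equation}\label{contour}
\gamma e^{-\sigma\A}=\frac1{\pi i}\int_{\mathbb R+iy}ze^{-\sigma z^2}\R(z)\,dz .
\end{equation}
\end{lemma}
\begin{proof}
Holomorphy holds because $z^2\notin[0,\infty)$. Let $\lambda>0$. Both numbers
$|\sqrt\lambda\pm z|$ are at least $\operatorname{Im}z$, and one of them is at least
$\sqrt\lambda$. Hence $\|\A^{1/2}(\A-z^2)^{-1}\|\le1/\operatorname{Im}z$, and the trace
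theorem gives the bound.

The function $ze^{-\sigma z^2}/(\lambda-z^2)$ is odd and has residue
$-e^{-\sigma\lambda}/2$ at each of $\pm\sqrt\lambda$. So its integral over
$\mathbb R+iy$ is $\pi ie^{-\sigma\lambda}$. This proves \eqref{contour} on
eigenfunctions, and both sides are bounded operators.
\end{proof}

\subsection{Two short-time estimates.}
The next two lemmas are of a known type. We derive them in the form needed for the
Robin problem.

\begin{lemma}\label{lem_obs}
There is $C_0\ge1$ such that for $0<\sigma\le1$ and $w\in L^2(\Omega)$,
\[
\|e^{-\sigma\A}w\|_\Omega\le C_0e^{C_0/\sigma}
\Big(\int_0^\sigma\|\gamma e^{-s\A}w\|_\Gamma^2\,ds\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We use two published results. Consider a weighted Laplacian with smooth positive
density and Neumann condition on a compact connected Riemannian manifold with boundary,
and a nonempty open subset $O$. By \cite[Theorem 1]{BM}, every combination $f$ of
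eigenfunctions with eigenvalues at most $\lambda$ satisfies
$\|f\|_{L^2}\le Ce^{C\sqrt\lambda}\|f\|_O$. By the Lebeau--Robbiano method \cite{LR}, in
the quantitative form of \cite{Miller}, this inequality implies that the heat equation
can be steered from any $y_0$ to zero in time $\sigma$ by a control in
$L^2(O\times(0,\sigma))$ of norm at most $Ce^{C/\sigma}\|y_0\|_{L^2}$.

Enlarge $\Omega$ across $\Gamma$ to a smooth connected domain $\widetilde\Omega$ which
agrees with $\Omega$ near $\partial\Omega\setminus\Gamma$. Take a ball
$O\subset\widetilde\Omega\setminus\overline\Omega$, and extend $\kappa>0$ and $\mu_a$
smoothly. Let $\widetilde\A$ be the Robin operator on $\widetilde\Omega$, with first
eigenvalue $\tilde\lambda$ and first eigenfunction $\phi$, which is positive up to the
boundary. Then
$\phi^{-1}(\widetilde\A-\tilde\lambda)\phi=-\phi^{-2}\nabla\cdot(\kappa\phi^2\nabla)$,
with the Neumann condition. So the controllability statement holds for $\widetilde\A$
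and $\sigma\le1$.

Put $w(s)=e^{-s\A}w$. Extend $w(3\sigma/2)$ to $y_0\in H^1(\widetilde\Omega)$ with
$\|y_0\|_{H^1}\le C\sigma^{-1/2}\|w(\sigma)\|_\Omega$. Let $y$ be the controlled
solution with $y(0)=y_0$ and $y(\sigma/2)=0$. Parabolic regularity gives
$\|y\|_{L^2(0,\sigma/2;H^2)}\le Ce^{C/\sigma}\|w(\sigma)\|_\Omega$. In $\Omega$ the
function $y$ solves the homogeneous equation, and $\B y=0$ on
$\partial\Omega\setminus\Gamma$. Green's formula yields
\[
\|w(\sigma)\|_\Omega^2=\int_\Omega y(0)\,\overline{w(\sigma/2)}\,dx
=-\int_0^{\sigma/2}\!\!\int_\Gamma\kappa\,\B y(s)\,\overline{w(\sigma/2-s)}\,dx\,ds .
\]
The trace theorem and the Cauchy--Schwarz inequality now give the claim.
\end{proof}

Fix a point $x_0\in\Omega$, and let $B_\varrho$ be the closed ball with center $x_0$
and radius $\varrho$.

\begin{lemma}\label{lem_local}
Let $I$ be a time interval of length $h$, let $\eta\ge\sqrt h$, and suppose that
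$B_{\varrho+\eta}\subset\Omega$. Let $\zeta$ be a smooth cutoff which equals $1$ on
$B_{\varrho+\eta/2}$, is supported in $B_{\varrho+\eta}$, and satisfies
$|\nabla^k\zeta|\le C\eta^{-k}$ for $k=1,2$. Let $f\in L^2(\Omega\times I)$ be real and
vanish for $x\notin B_\varrho$. Let $w$ solve $(\partial_t+\A)w=f$, $\B w=0$, with
$w=0$ at the left end of $I$. Then
\[
\sup_{t\in I}\|w(t)\|_\Omega\le\sqrt h\,\|f\|_{\Omega\times I},\qquad
\|[\A,\zeta]w\|_{\Omega\times I}\le C_1e^{-c_1\eta^2/h}\|f\|_{\Omega\times I}.
\]
\end{lemma}
\begin{proof}
The first bound follows from Duhamel's formula. For the second, put $\kappa_1=\max\kappa$
and $\ell(x)=\operatorname{dist}(x,B_\varrho)$, and for $\alpha>0$ define
\[
X(t)=\int_\Omega e^{2\alpha\ell}w^2\,dx,\qquad
Z(t)=\int_\Omega\kappa e^{2\alpha\ell}|\nabla w|^2\,dx .
\]
Test the equation with $2e^{2\alpha\ell}w$. The terms containing $\mu_a$ and $\beta$ are
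nonnegative, and $\ell=0$ on the support of $f$. Hence
\[
X'+2Z\le2\|f(t)\|_\Omega\sqrt X+4\alpha\sqrt{\kappa_1XZ}
\le h\|f(t)\|_\Omega^2+(h^{-1}+4\kappa_1\alpha^2)X+Z .
\]
By Gronwall's inequality, both $\sup_IX$ and $\int_IZ\,dt$ are at most
$he^{1+4\kappa_1\alpha^2h}\|f\|^2_{\Omega\times I}$. The commutator is supported where
$\ell\ge\eta/2$, and $|[\A,\zeta]w|\le C(\eta^{-1}|\nabla w|+\eta^{-2}|w|)$. Therefore
\[
\|[\A,\zeta]w\|^2_{\Omega\times I}\le C\Big(\frac h{\eta^2}+\frac{h^2}{\eta^4}\Big)
e^{4\kappa_1\alpha^2h-\alpha\eta}\|f\|^2_{\Omega\times I}.
\]
It remains to take $\alpha=\eta/(8\kappa_1h)$.
\end{proof}

\subsection{The dyadic form of $\Lambda_\ep(\delta)$.}
For $j\ge0$ we set
\begin{equation}\label{aj}
a_j=\log\frac e{\max\{\ep_{2^j},\delta\}},\qquad \rho_j=2^{-j/2}\sqrt{a_j},\qquad
\Lambda^*=\sum_{j=0}^\infty\rho_j .
\end{equation}
Then $1\le a_0\le a_1\le\cdots$. Grouping the terms of \eqref{Lambda} over
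$2^j\le K<2^{j+1}$, and again over $2^{j-1}<K\le2^j$, we find
\begin{equation}\label{dyadic}
\tfrac13\Lambda^*\le\Lambda_\ep(\delta)\le\sqrt2\,\Lambda^* .
\end{equation}
We also have $\Lambda_\ep(\delta)\le3\sqrt{\log(e/\delta)}$.

\section{The uniqueness criterion and optimal stability.}\label{sec_main}
\subsection{Estimate of the solution by the data.}
For $F\in L^2(Q)$ and a.e.\ $t$, we introduce the holomorphic function
\[
\Phi_F(t,z):=\R(z)\,\partial_tu[F](t)\in L^2(\Gamma),\qquad\operatorname{Im}z>0 .
\]
By Lemma \ref{lem_res} it is bounded on $\operatorname{Im}z\ge1$, and \eqref{energy}
gives
\begin{equation}\label{trivial}
\|\Phi_F(\cdot,z)\|_{\Gamma\times(0,T)}\le C\|F\|_Q,\qquad\operatorname{Im}z\ge1 .
\end{equation}
For a semi-discrete source with small data, this function is small at high real
frequencies, except just after a switching time.

\begin{lemma}\label{lem_frame}
Let $G$ have the form \eqref{semi}, let $h>0$, and put
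$U=(0,T)\setminus\bigcup_{k=0}^{K-1}[t_k,t_k+h)$. For $\xi\ge2$,
\[
\|\Phi_G(\cdot,\xi+i)\|_{\Gamma\times U}\le
C\big(e^{-h\xi^2/2}\|G\|_Q+\|\D G\|_{\Gamma\times(0,T)}\big).
\]
\end{lemma}
\begin{proof}
Put $z=\xi+i$, $u=u[G]$ and $Y=\R(z)u$, so that $\Phi_G=Y'$. Since
$\R(z)\A u=\gamma u+z^2Y$, we have
\[
Y'+z^2Y=\R(z)G+\beta^{-1}\D G,\qquad Y(0)=0 .
\]
Write $Y=Y_1+Y_2$ according to the two terms on the right, with $Y_1(0)=Y_2(0)=0$. Note
that $\operatorname{Re}z^2\ge|z|^2/2\ge\xi^2/2$. By Young's inequality, the solution of
$y'+z^2y=f$, $y(0)=0$, satisfies
\[
\|y'\|_{L^2(0,T)}\le\Big(1+\frac{|z|^2}{\operatorname{Re}z^2}\Big)\|f\|_{L^2(0,T)}
\le3\|f\|_{L^2(0,T)} .
\]
Thus $\|Y_1'\|_{\Gamma\times(0,T)}\le C\|G\|_Q$ and
$\|Y_2'\|_{\Gamma\times(0,T)}\le C\|\D G\|_{\Gamma\times(0,T)}$.

On $(0,t_0)$ we have $Y_1=0$, and inside each frame we have $Y_1''+z^2Y_1'=0$. If
$t\in U$ and $t>t_0$, then $t$ and $t-h$ lie in the same frame, so
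$Y_1'(t)=e^{-hz^2}Y_1'(t-h)$. Hence
$\|Y_1'\|_{\Gamma\times U}\le e^{-h\xi^2/2}\|Y_1'\|_{\Gamma\times(0,T)}$, and the lemma
follows.
\end{proof}

We measure errors in the two norms
\[
\|F\|_1:=\|u[F]\|_{C([0,T];L^2(\Omega))},\qquad
\|F\|_2:=\|\A^{-1}F\|_{L^1(0,T;L^2(\Omega))}.
\]
The first is the error in the emission field. The second is the error in the source, in
a Sobolev norm of order $-2$ in space.

\begin{proposition}\label{prop_upper}
Let $S,\tilde S\in\M_\ep$ and $\|\D S-\D\tilde S\|_{\Gamma\times(0,T)}\le\delta\le1$.
Then
\[
\|S-\tilde S\|_1+\|S-\tilde S\|_2\le C/\Lambda_\ep(\delta).
\]
\end{proposition}
\begin{proof}
By monotone convergence it suffices to treat $\delta>0$, so that $\Lambda^*<\infty$. Put
$F=S-\tilde S$, $u=u[F]$, $v=\partial_tu$ and $\Phi=\Phi_F$. With $C_0$ from Lemma
\ref{lem_obs}, set
\[
m=\frac{\Lambda^*}{400},\qquad R=\frac m{4\sqrt{C_0}},\qquad
\sigma_0=\frac m{R^2}=\frac{16C_0}m .
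\]
By \eqref{dyadic} we have to show that $\|F\|_1+\|F\|_2\le C/m$. If $m<80C_0$, this
follows from $\|F\|_Q\le2$. So we assume $m\ge80C_0$, which gives $R\ge20$ and
$\sigma_0\le1$.

\emph{Step 1: one frequency band for each mesh.}
We have $\Sigma_K-\Sigma_K\subset\Sigma_{2K}$. So for each $j\ge0$ there is
$F_j\in\Sigma_{2^{j+1}}$ with $\|F-F_j\|_Q\le3\max\{\ep_{2^j},\delta\}$. It satisfies
\[
\|F_j\|_Q\le5,\qquad \|F-F_j\|_Q+\|\D F_j\|_{\Gamma\times(0,T)}\le Ce^{-a_j}.
\]
Define
\[
h_j=2^{1-j}R^{-2},\qquad R_j=2^{j/2}\sqrt{a_j}\,R,\qquad I_j=[R_j,\sqrt2R_j).
\]
The bands $I_j$ are disjoint because $(a_j)$ is nondecreasing, and they lie in
$[R,\infty)$. Let $U_j$ be the set given by Lemma \ref{lem_frame} for $F_j$ and $h_j$.
Its complement in $(0,T)$ has measure at most $2^{j+1}h_j=4R^{-2}$. For $\xi\in I_j$ we
have $h_j\xi^2/2\ge a_j$. Applying Lemma \ref{lem_frame} to $F_j$ and \eqref{trivial} to
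$F-F_j$, we obtain
\[
\|\Phi(\cdot,\xi+i)\|_{\Gamma\times U_j}\le Ce^{-a_j},\qquad\xi\in I_j .
\]
Put $W(t,\xi)=\sum_ja_j\chi_{U_j}(t)\chi_{I_j}(\xi)$. The last bound and \eqref{trivial}
give
\begin{equation}\label{weighted}
\big\|e^{W(\cdot,\xi)}\Phi(\cdot,\xi+i)\big\|_{\Gamma\times(0,T)}\le C
\qquad\text{for all }\xi\in\mathbb R .
\end{equation}

\emph{Step 2: the logarithmic integral at most times.}
There need not be any time which lies in every $U_j$. We use instead the set
\[
U=\Big\{t\in(0,T):\ \sum_j\rho_j\chi_{U_j}(t)\ge\Lambda^*/2\Big\}.
\]
The function $\sum_j\rho_j(1-\chi_{U_j})$ has integral at most $4R^{-2}\Lambda^*$ over
$(0,T)$, and it exceeds $\Lambda^*/2$ outside $U$. Hence
\begin{equation}\label{bad}
|(0,T)\setminus U|\le8R^{-2}.
\end{equation}
Let $z=\xi_0+iR/4$ with $|\xi_0|\le R/2$. The Poisson kernel of the half-plane
$\operatorname{Im}z>1$ at this point is
\[
P(\xi)=\frac1\pi\,\frac{R/4-1}{(\xi-\xi_0)^2+(R/4-1)^2}.
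\]
Here $R/4-1\ge R/5$, and the last denominator is at most $4R_j^2$ on $I_j$. So
$\int_{I_j}P\,d\xi\ge R/(200R_j)$. Since $a_jR/R_j=\rho_j$, we get
\[
\int_{\mathbb R}W(t,\xi)P(\xi)\,d\xi\ge\frac1{200}\sum_j\rho_j\chi_{U_j}(t)\ge m,
\qquad t\in U .
\]
For a.e.\ $t$, the function $\log\|\Phi(t,\cdot)\|_\Gamma$ is subharmonic or identically
$-\infty$, and it is bounded above on $\operatorname{Im}z\ge1$. It is therefore
majorized by its Poisson integral. Together with Jensen's inequality this gives, for
a.e.\ $t\in U$,
\[
\|\Phi(t,z)\|_\Gamma
\le\exp\Big(\int_{\mathbb R}\log\|\Phi(t,\xi+i)\|_\Gamma\,P\,d\xi\Big)
\le e^{-m}\int_{\mathbb R}e^{W(t,\xi)}\|\Phi(t,\xi+i)\|_\Gamma\,P\,d\xi .
\]
By Minkowski's inequality and \eqref{weighted},
\begin{equation}\label{small}
\|\Phi(\cdot,\xi_0+iR/4)\|_{\Gamma\times U}\le Ce^{-m},\qquad|\xi_0|\le R/2 .
\end{equation}

\emph{Step 3: the low modes of $v$.}
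Let $\sigma_0\le\sigma\le2\sigma_0$, and apply \eqref{contour} to $v(t)$ on the line
$z=\xi+iR/4$. For $|\xi|\le R/2$ we have $|ze^{-\sigma z^2}|\le Re^{m/8}$, and we use
\eqref{small}. For $|\xi|>R/2$ we have
$|ze^{-\sigma z^2}|\le2|\xi|e^{-3\sigma_0\xi^2/4}$, and we use \eqref{trivial}. The
result is
\[
\|\gamma e^{-\sigma\A}v\|_{\Gamma\times U}
\le CR^2e^{-7m/8}+C\sigma_0^{-1}e^{-3m/16}\le Cm^2e^{-3m/16}.
\]
Now apply Lemma \ref{lem_obs} with time $\sigma_0$ to $w=e^{-\sigma_0\A}v(t)$, square,
and integrate over $t\in U$. Since $C_0/\sigma_0=m/16$, we find
\[
\|e^{-2\sigma_0\A}v\|_{\Omega\times U}\le Cm^2e^{-m/8}.
\]
Let $\Pi$ be the spectral projector of $\A$ for the interval $[0,R^2/32]$. On this
interval $e^{2\sigma_0\lambda}\le e^{m/16}$, so
\begin{equation}\label{low}
\|\Pi v\|_{\Omega\times U}\le Cm^2e^{-m/16}\le C/m .
\end{equation}

\emph{Step 4: integration in time.}
By \eqref{low}, \eqref{bad} and $\|v\|_Q\le2$,
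\[
\int_0^T\|\Pi v(t)\|_\Omega\,dt
\le\sqrt T\,\|\Pi v\|_{\Omega\times U}+\sqrt8\,R^{-1}\|v\|_Q\le C/m .
\]
As $u(0)=0$, this bounds $\sup_t\|\Pi u(t)\|_\Omega$. For the high modes,
\eqref{energy} gives
$\|(1-\Pi)u(t)\|_\Omega\le\sqrt{32}\,R^{-1}\|\A^{1/2}u(t)\|_\Omega\le C/m$. Hence
$\|F\|_1\le C/m$. Finally, in the decomposition
\[
\A^{-1}F=u+\A^{-1}\Pi v+\A^{-1}(1-\Pi)v
\]
each term has norm at most $C/m$ in $L^1(0,T;L^2(\Omega))$. So $\|F\|_2\le C/m$ as well.
\end{proof}

\subsection{Construction of invisible sources.}
Fix $r>0$ with $B_{2r}\subset\Omega$. Fix also a real nonzero function
$\psi\in C^\infty(\overline\Omega)$, supported in $B_r$, with $\|\psi\|_\Omega\le1/2$
and $\|\A\psi\|_\Omega\le1$. We show that the light produced by switching on $\psi$ can
be confined to $B_{2r}$ by a sequence of much smaller switches.

\begin{proposition}\label{prop_lower}
There is $\theta_0>0$, independent of $\ep$, with the following property. If $0<\tau<T$
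and $\sqrt\tau\,\Lambda_\ep(0)\le\theta_0$, then there are distinct times
$s_k\in[T-\tau,T)$ and functions $q_k\in L^2(\Omega)$ supported in $B_{2r}$ such that
\begin{equation}\label{jumps}
s_1=T-\tau,\qquad q_1=\tau^{-1/2}\psi,\qquad
\sum_{k>K}\|q_k\|_\Omega\le\sqrt\tau\,\ep_K\quad(K\ge1),
\end{equation}
and such that, for $S=\sum_kq_k(x)H(t-s_k)$, the solution $u[S]$ vanishes for
$x\notin B_{2r}$. In particular $\D S=0$.
\end{proposition}
\begin{proof}
We use \eqref{aj} with $\delta=0$. Let $J=[T-\tau,T)$. The mesh of level $j\ge0$ divides
$J$ into $2^j$ intervals of length $h_j=2^{-j}\tau$. We list the left endpoints as
$s_1,s_2,\dots$ so that $s_1,\dots,s_{2^j}$ are those of level $j$.

Choose $C_2\ge1$ with $C_1e^{-c_1C_2^2a}\le\frac12e^{-a}$ for all $a\ge1$, and set
\[
\eta_j=C_2\sqrt{a_{j+1}h_j},\qquad\varrho_0=r,\qquad\varrho_{j+1}=\varrho_j+\eta_j .
\]
By \eqref{dyadic},
\[
\sum_j\eta_j\le C_2\sqrt{2\tau}\,\Lambda^*\le5C_2\theta_0 .
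\]
We take $\theta_0=r/(5C_2)$, so that $\varrho_j\le2r$ for all $j$. Let $\zeta_j$, with
$0\le\zeta_j\le1$, be a cutoff as in Lemma \ref{lem_local} for $\varrho_j$ and $\eta_j$.

Start with $v_*=\tau^{-1/2}\psi\chi_J$ and $f_0=-\A v_*$, so that $\|f_0\|_Q\le1$.
Suppose that $f_j$ has been defined and vanishes outside $B_{\varrho_j}\times J$. On
each interval of level $j$, let $w_j$ solve $(\partial_t+\A)w_j=f_j$, $\B w_j=0$, with
zero value at the left endpoint. Set $w_j=0$ before $J$, and define
\[
v_j=\zeta_jw_j,\qquad f_{j+1}=-[\A,\zeta_j]w_j .
\]
Both functions vanish outside $B_{\varrho_{j+1}}\times J$. Inside each interval of level
$j$ we have
\begin{equation}\label{telescope}
(\partial_t+\A)v_j=f_j-f_{j+1}.
\end{equation}
Lemma \ref{lem_local} gives $\|f_{j+1}\|_Q\le\frac12e^{-a_{j+1}}\|f_j\|_Q$, and hence
\begin{equation}\label{fj}
\|f_j\|_Q\le2^{-j}e^{-a_j},\qquad j\ge1 .
\end{equation}

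The function $v_j$ jumps only at $s_2,\dots,s_{2^j}$. Denote its jump at $s_k$ by
$q_{j,k}=-v_j(s_k-)$, and put $q_{j,k}=0$ for $k>2^j$. The first bound of Lemma
\ref{lem_local} and the Cauchy--Schwarz inequality give
\[
\sum_{k\ge2}\|q_{j,k}\|_\Omega\le\sqrt{2^jh_j}\,\|f_j\|_Q=\sqrt\tau\,\|f_j\|_Q .
\]
Set $q_1=\tau^{-1/2}\psi$ and $q_k=\sum_jq_{j,k}$ for $k\ge2$. If $2^j\le K<2^{j+1}$,
then \eqref{fj} yields
\[
\sum_{k>K}\|q_k\|_\Omega\le\sqrt\tau\sum_{l>j}\|f_l\|_Q
\le\sqrt\tau\,e^{-a_{j+1}}\le\sqrt\tau\,\ep_K .
\]
This is \eqref{jumps}.

It remains to locate $u[S]$. Put $V_j=v_*+v_0+\dots+v_j$ and $u_j(t)=\int_0^tV_j\,ds$.
Then $u_j$ vanishes for $x\notin B_{2r}$, and $u_j=u[S_j]$ with $S_j=V_j+\A u_j$. The
source $S_j$ is zero before $J$ and has the same jumps as $V_j$. By \eqref{telescope},
its time derivative between the jumps is $-f_{j+1}$. Therefore
\[
S_j(t)=q_1H(t-s_1)+\sum_{l\le j}\sum_{k\ge2}q_{l,k}H(t-s_k)-\int_0^tf_{j+1}\,ds .
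\]
The right side converges to $S$ in $L^\infty(0,T;L^2(\Omega))$. By \eqref{energy},
$u_j\to u[S]$, and so $u[S]$ vanishes for $x\notin B_{2r}$.
\end{proof}

\subsection{The uniqueness theorem.}
The two propositions answer the question \eqref{IP}.

\begin{theorem}\label{thm_unique}
Let $\ep$ be a rate. Consider all $S\in L^2(Q)$ such that $E_K(S)\le M\ep_K$ for some
$M=M(S)$ and all $K\ge1$. The data \eqref{data} determine $S$ within this class if and
only if
\begin{equation}\label{criterion}
\sum_{K=1}^\infty\frac{\sqrt{\log(1/\ep_K)}}{K^{3/2}}=\infty .
\end{equation}
If the series converges, then every ball in $\Omega$ supports a nonzero source of the
class whose emission field vanishes outside that ball.
\end{theorem}
\begin{proof}
Condition \eqref{criterion} is equivalent to $\Lambda_\ep(0)=\infty$. Suppose it holds,
and let $S,\tilde S$ be in the class with $\D S=\D\tilde S$. After division by a common
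constant, both lie in $\M_\ep$. Proposition \ref{prop_upper} with $\delta=0$ gives
$\|S-\tilde S\|_2=0$, that is, $S=\tilde S$.

If $\Lambda_\ep(0)<\infty$, apply Proposition \ref{prop_lower} with a small $\tau$; the
ball $B_{2r}\subset\Omega$ there was arbitrary. The $K$-th partial sum of $S$ lies in
$\Sigma_K$, so $E_K(S)\le\tau\ep_K$. Moreover $S\ne0$, since it has the nonzero jump
$q_1$.
\end{proof}

The criterion also governs trains of pulses which have a common known shape and unknown,
possibly dense, onset times. The choice $b=H$ below gives \eqref{semi} with infinitely
many switching times in arbitrary order.

\begin{corollary}\label{cor_pulse}
Let $b\in L^2(0,T)$, extended by zero to $t<0$, satisfy $0\in\operatorname{supp}b$.
Consider the sources
\[
S=\sum_{k=1}^\infty q_k(x)\,b(t-s_k),\qquad
\sum_{k>K}\|q_k\|_\Omega\le M\ep_K\quad(K\ge1),
\]
with distinct $s_k\in[0,T)$, $q_k\in L^2(\Omega)$ and arbitrary $M$. The data
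\eqref{data} determine the set $\{(s_k,q_k):q_k\ne0\}$ for all these sources if and only
if \eqref{criterion} holds.
\end{corollary}
\begin{proof}
Put $S^0=\sum_kq_kH(t-s_k)$. This source belongs to the class of Theorem
\ref{thm_unique}, and the set in question is the set of its jumps. With convolution in
time we have $H*S=b*S^0$, and hence $H*\D S=b*\D S^0$. Titchmarsh's theorem
\cite{Titchmarsh} states that $b*f=0$ on $(0,T)$, with $f\in L^1(0,T)$ and
$0\in\operatorname{supp}b$, implies $f=0$. So $\D S=\D\tilde S$ is equivalent to
$\D S^0=\D\tilde S^0$. Sufficiency now follows from Theorem \ref{thm_unique}, and
necessity from Proposition \ref{prop_lower}.
\end{proof}

\begin{remark}
When \eqref{criterion} fails, uniqueness is not restored by knowing the switching times,
by observing longer, or by positivity. The times in Proposition \ref{prop_lower} are
just the dyadic points of $J$. If $S$ is continued past $T$ by the single frame
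$\A u[S](T)$, the solution becomes stationary and stays invisible.

For positivity, let $\vartheta$ be an even mollifier with small support, and put
$\Theta=\int\vartheta(s)\cos(s\sqrt\A)\,ds$. This operator commutes with $\A$ and maps
$L^2(\Omega)$ into $L^\infty(\Omega)$. By finite propagation speed it enlarges supports
only slightly. So $\Theta S$ is nonzero, bounded, invisible and supported in
$B'\times J$ for a closed ball $B'\subset\Omega$. If $u_e$ has a positive lower bound on
$B'\times J$, then for large $M$ the two absorptions
$\mu_f^\pm=(M\chi_{B'\times J}\pm\Theta S)/u_e$ are bounded and nonnegative. They give
the same data, and both sources lie in the class of Theorem \ref{thm_unique}.
\end{remark}

\subsection{The exact modulus of continuity.}
For $n=1,2$, the worst error at noise level $\delta$ is
\[
\omega_n(\ep,\delta):=\sup\big\{\|S-\tilde S\|_n:\ S,\tilde S\in\M_\ep,\
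\|\D S-\D\tilde S\|_{\Gamma\times(0,T)}\le\delta\big\}.
\]

\begin{theorem}\label{thm_stable}
There are $c,C>0$, depending only on $\Omega,\Gamma,T,\kappa,\mu_a,\beta$, such that for
every rate $\ep$ and every $\delta\in[0,1]$,
\[
\frac c{\Lambda_\ep(\delta)}\le\omega_n(\ep,\delta)\le\frac C{\Lambda_\ep(\delta)},
\qquad n=1,2 .
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{prop_upper}. For the lower bound we may assume that
$\Lambda:=\Lambda_\ep(\delta)$ is finite. The rate $\ep'_K=\max\{\ep_K,\delta\}$
satisfies $\Lambda_{\ep'}(0)=\Lambda$. Put $\tau=(\theta/\Lambda)^2\le\theta^2$, where
$\theta\le\theta_0$ is a small constant with $\theta^2<\min\{T,1/2\}$. Let $S$ be the
source given by Proposition \ref{prop_lower} for $\ep'$ and $\tau$.

If $\ep'=\ep$, put $S'=S$. Otherwise let $K_0$ be the first index with
$\ep_{K_0}<\delta$, and let $S'$ be the sum of the first $K_0$ terms of $S$. In both
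cases \eqref{jumps} gives
\[
E_K(S')\le\tau\ep_K,\qquad\|S-S'\|_Q\le\tau\delta,\qquad
\|S'-\tau^{-1/2}\psi\chi_J\|_Q\le\tau .
\]
Hence $S'\in\M_\ep$. Since $\D S=0$, we also have
$\|\D S'\|_{\Gamma\times(0,T)}\le C\tau\delta\le\delta$ when $\theta$ is small. By
Duhamel's formula and $\|e^{-s\A}\psi-\psi\|_\Omega\le s$,
\[
\|u[S'](T)-\sqrt\tau\,\psi\|_\Omega\le C\tau .
\]
For small $\theta$, independent of $\ep$ and $\delta$, it follows that
\[
\|\A^{-1}u[S'](T)\|_\Omega\ge\tfrac12\sqrt\tau\,\|\A^{-1}\psi\|_\Omega=c/\Lambda .
\]
The left side is at most $C\|S'\|_1$, and by Duhamel's formula it is at most $\|S'\|_2$.
The pair $(S',0)$ therefore gives both lower bounds.
\end{proof}

\begin{remark}
Spatial regularity gives a bound for the source in $L^2(Q)$. Suppose that
$F=S-\tilde S$ in Proposition \ref{prop_upper} also satisfies
$\|F\|_{L^\infty(0,T;H^1(\Omega))}\le1$. The interpolation inequality
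$\|F(t)\|_\Omega^3\le\|\A^{-1}F(t)\|_\Omega\|\A^{1/2}F(t)\|_\Omega^2$ then yields
$\|F\|_Q\le C\Lambda_\ep(\delta)^{-1/3}$. We do not claim that this exponent is optimal.
\end{remark}

\section{Generalization error estimate for the emission field.}\label{sec_error}
Let $S$ be the exact source and $u_m=u[S]$. Let the noisy data satisfy
$\|\varphi^\delta-\D S\|_{\Gamma\times(0,T)}\le\delta$. Let $(S^*,u^*)$ be any
approximation, for instance the output of trained networks, with
$u^*\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$. Its loss is the sum of the
interior, initial, boundary and data residuals,
\[
\mathcal J=\|(\partial_t+\A)u^*-S^*\|_Q+\|u^*(0)\|_\Omega
+\|\B u^*\|_{\partial\Omega\times(0,T)}
+\|\partial_{\mathbf n}u^*-\varphi^\delta\|_{\Gamma\times(0,T)} .
\]
Unlike the loss in \cite{SZZ}, it contains no derivatives of the residuals.

\begin{theorem}\label{thm_error}
If $S,S^*\in\M_\ep$ and $\mathcal J+\delta\le1$, then
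\[
\|u^*-u_m\|_{C([0,T];L^2(\Omega))}+\|\A^{-1}(S^*-S)\|_{L^1(0,T;L^2(\Omega))}
\le\frac C{\Lambda_\ep(\mathcal J+\delta)} .
\]
For every $\ep$ and $\delta$, the bound is attained up to a constant factor by
approximations with $\mathcal J=0$.
\end{theorem}
\begin{proof}
The difference $w=u^*-u[S^*]$ solves a Robin problem whose source, initial value and
boundary value are the first three residuals. Testing its equation with $w$ gives
\[
\|w\|_{C([0,T];L^2(\Omega))}+\|w\|_{L^2(0,T;H^1(\Omega))}\le C\mathcal J .
\]
Since $\partial_{\mathbf n}w=\B u^*-\beta w$, the trace theorem yields
$\|\D S^*-\D S\|_{\Gamma\times(0,T)}\le C_3(\mathcal J+\delta)$ for some $C_3\ge1$. Apply
Proposition \ref{prop_upper} to $S^*/C_3$ and $S/C_3$ at the noise level
$\mathcal J+\delta$. The remaining error $w$ is absorbed, because for $\mathcal J>0$ we
have
$\mathcal J\Lambda_\ep(\mathcal J+\delta)\le3\mathcal J\sqrt{\log(e/\mathcal J)}\le3$.

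For the last assertion, take $S=S'$ from the proof of Theorem \ref{thm_stable}, and take
$\varphi^\delta=0$, $S^*=0$, $u^*=0$.
\end{proof}

\section{Examples.}\label{sec_ex}
Put $L=\log(1/\delta)$, and let $K_\delta$ be the first index with $\ep_K\le\delta$.
Splitting \eqref{Lambda} at this index gives, for small $\delta$,
\[
\Lambda_\ep(\delta)\asymp1+\sum_{K<K_\delta}K^{-3/2}\sqrt{\log(1/\ep_K)}
+\sqrt{L/K_\delta}.
\]
Theorems \ref{thm_unique} and \ref{thm_stable} then give the following table. In the
first row the sources have at most $K_0$ frames on an unknown mesh, and the constants do
not depend on $K_0$. In the other rows the formula for $\ep_K$ is imposed for large $K$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Rate $\ep_K$ & Uniqueness & Order of $\omega_n(\ep,\delta)$\\
\midrule
$1$ for $K<K_0$, and $0$ for $K\ge K_0$ & yes & $\min\{1,\sqrt{K_0/L}\}$\\
$\exp(-K^\alpha)$, $\alpha>1$ & yes & $L^{-(\alpha-1)/(2\alpha)}$\\
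$\exp(-K)$ & yes & $1/\log L$\\
$\exp(-K/\log^pK)$, $0<p<2$ & yes & $(\log L)^{p/2-1}$\\
$\exp(-K/\log^2K)$ & yes & $1/\log\log L$\\
$\exp(-K/\log^pK)$, $p>2$ & no & $1$\\
\bottomrule
\end{tabular}
\end{center}

For instance, any series $\sum_kq_k(x)H(t-s_k)$ with $\|q_k\|_\Omega\le2^{-k}$ is
determined among all such series, wherever the times $s_k$ lie. On the other hand,
Lipschitz continuity in time only guarantees $E_K(S)=O(1/K)$, which is far on the
non-unique side of \eqref{criterion}.

\section{Conclusion and remark}
Uniqueness for semi-discrete sources passes to the limit $K\to\infty$ exactly along the
rates satisfying \eqref{criterion}. The same series gives the optimal stability of the
emission field and, in a weak norm, of the source. As in \cite{SZZ}, our hypothesis
concerns the product $S=\mu_fu_e$, from which $\mu_f$ is recovered wherever $u_e\ne0$.
We have not treated the case where the rate is imposed on $\mu_f$ itself while $u_e$
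varies in time. Lemma \ref{lem_frame} does not apply there, because the source is then
not stationary within a frame.

\end{document}
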